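# A Short Proof of the Switching-Curve Theorem for Service Type Selection in a Two-Customer Queue

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two customers share a server and alternate between activity and service, all durations being exponential. A manager who observes the state chooses between a fast service, followed by a short activity period, and a slow service, followed by a long one. The goal is to maximize the average number of active customers. Hassin and Wang showed that one of three strategies is always optimal, and that two switching curves separate their regions of optimality. Their proof computes six stationary distributions and compares the resulting rational functions. We prove the full theorem without solving any balance equations. The optimality conditions reduce to six linear inequalities in two unknowns. A suitable choice of the unknowns satisfies five of them without calculation, and an elementary estimate gives the sixth. Both switching curves are then read from one of the six inequalities.

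**Key words:** closed queueing system, service type selection, dynamic programming.

## 1 Introduction

A thorough service takes longer than a quick one, but its benefit also lasts longer. A customer with a private server should compare the two options by the activity time they yield per unit of service time. When the server is shared, this ratio no longer settles the matter, because a long service may keep someone else waiting.

As an example, take two electric vehicles and one charger. A natural rule is to charge fully while the other vehicle is on the road and partially while it is waiting. Hassin and Wang (2025, Theorem 1) proved that, in a Markovian model with two customers, either this rule or the exclusive use of one service type is optimal. They also determined when each of the three applies. This paper gives a short proof of their theorem.

### 1.1 Literature review

The model and the theorem are due to Hassin and Wang (2025), whose proof is the only earlier one we know. It occupies five appendices. It lists the stationary distributions of six strategies and studies the signs of eight differences of their efficiencies. Three strategies are eliminated one at a time. One elimination substitutes a root of a quadratic into a cubic and then factors a difference of squares of long expressions. The same paper treats larger populations, numerically and in the limit, and studies selfish customers. We do not revisit those results, and we refer to its Section 1.1 for related models.

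Our tool is standard in average-reward dynamic programming. Any trial value function expresses the gain of a strategy as an average of residuals of the optimality equation. This idea underlies policy improvement (Howard 1960), the linear programming approach (Manne 1960; see Puterman 1994, Chapter 8), and the performance difference formula (Cao 2007). We prove the version we need.

Hassin and Wang use the optimality equation to examine a numerical example with three customers. We also borrow from them the idea of ordering the two curves by looking at equally efficient services.

### 1.2 Our contribution

The new step is the choice of the trial function. We take the trial gain to be the best efficiency among the three candidate strategies, without calculating it or asking which candidate attains it. Five of the six optimality inequalities then hold by construction. Checking the sixth bounds the efficiency of every strategy at once, including randomized ones. The switching curves are obtained as the zero of an increasing function and the larger zero of a concave quadratic. No outside result is needed beyond basic facts on finite Markov chains.

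Section 2 sets up the model. Section 3 derives the six inequalities and states the results, and Section 4 concludes. The two remaining proofs are in Appendices A and B.

## 2 The model

There are two customers, one first-come first-served server, and two service types, $l$ (slow) and $h$ (fast). A type-$j$ service ends at rate $\mu_j>0$. The customer is then active for an exponential time with rate $\lambda_j>0$, after which she returns to the server. We assume $\mu_h>\mu_l$. Hassin and Wang also assume $\lambda_h>\lambda_l$, but our argument holds for every $\lambda_h>0$. Write $\rho_j=\lambda_j/\mu_j$. The services are *equally efficient* if $\rho_h=\rho_l$.

We name a state by listing the types of its active customers:
$$\emptyset,\quad l,\quad h,\quad ll,\quad lh=hl,\quad hh .$$
In the notation of Hassin and Wang these are $(2,0)$, $(1,0)$, $(1,1)$, $(0,0)$, $(0,1)$, $(0,2)$, respectively. The server is busy in the first three.

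## 3 System optimization

A strategy $a$ gives the probability $a(x)\in[0,1]$ of fast service in each state $x\in\{\emptyset,l,h\}$. Thus fast and slow completions occur in state $x$ at rates $a(x)\mu_h$ and $(1-a(x))\mu_l$, and the service type may change when the state does.

State $\emptyset$ can be reached from every state. Hence there is a unique stationary distribution $\pi$, and it is positive exactly on the states reachable from $\emptyset$. With $r(x)$ denoting the number of active customers, the *system efficiency* is
$$S(a)=\sum_x \pi_x\,r(x)\in(0,2).$$
A strategy is *optimal* if it maximizes $S$.

We say that $a$ *uses* the pair $(x,k)$ if $\pi_x>0$ and $a$ selects type $k$ in state $x$ with positive probability. A pure strategy is written $a(l)\,a(h)\,|\,a(\emptyset)$, with $*$ for the action in a transient state. The three candidates are the following.

- $0{*}|0$ (always slow) uses $(\emptyset,l)$ and $(l,l)$.
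- ${*}1|1$ (always fast) uses $(\emptyset,h)$ and $(h,h)$.
- $00|1$ (fast only when the other customer is waiting) uses $(\emptyset,h)$, $(h,l)$ and $(l,l)$.

We abbreviate $S_l=S(0{*}|0)$ and $S_h=S({*}1|1)$.

### 3.1 Dynamic programming

Given real numbers $s,V_l,V_h$, put $v_j=s-1+\lambda_jV_j$. Define six residuals, one for each pair, by
$$
D_{\emptyset k}=\mu_kV_k-s,\qquad
D_{jk}=2-s+\lambda_j(V_k-V_j)-\frac{\lambda_j+\lambda_k}{\mu_k}\,v_j,
\qquad j,k\in\{l,h\}. \tag{1}
$$
The first index is the state and the second is the service type. Note that
$$D_{jj}=2-s-2\rho_jv_j. \tag{2}$$

**Lemma 1.** *For all $s,V_l,V_h$ and every strategy $a$, the difference $S(a)-s$ is a linear combination, with strictly positive coefficients, of the residuals of the pairs that $a$ uses.*

*Proof.* Define a function on the states by
$$V(\emptyset)=0,\qquad V(j)=V_j,\qquad V(jk)=\frac{2-s+\lambda_jV_k+\lambda_kV_j}{\lambda_j+\lambda_k}.$$
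Let $Q$ be the generator under $a$. Since $\pi Q=0$,
$$S(a)-s=\sum_x\pi_x\,\bigl[r(x)-s+(QV)(x)\bigr].$$
In state $jk$ the bracket is $2-s+\lambda_j(V_k-V(jk))+\lambda_k(V_j-V(jk))=0$. If type $k$ is selected, the bracket in state $\emptyset$ is $D_{\emptyset k}$, and in state $j$ it is
$$-v_j+\mu_k\bigl(V(jk)-V_j\bigr)=\frac{\mu_k}{\lambda_j+\lambda_k}\,D_{jk}.$$
Under randomization these expressions are averaged over $k$. ∎

As a first application, fix $j$ and solve $D_{\emptyset j}=D_{jj}=0$. The first equation gives $v_j=s-1+s\rho_j$, and (2) then determines $s$. By Lemma 1, this $s$ equals $S_j$. The solution is
$$
s=S_j=\frac{2+2\rho_j}{1+2\rho_j+2\rho_j^2},\qquad
v_j=\frac{1+2\rho_j}{1+2\rho_j+2\rho_j^2},\qquad
s-v_j=\frac{1}{1+2\rho_j+2\rho_j^2}. \tag{3}
$$
All three quantities are strictly decreasing in $\rho_j$. This is clear for the third, it follows for the second from $1/v_j=1+2\rho_j^2/(1+2\rho_j)$, and the first is their sum.

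### 3.2 The optimal strategy

The next lemma reduces the problem to the three candidates. It is proved in Appendix A.

**Lemma 2.** *Every strategy $a$ satisfies $S(a)\le\max\{S_l,\,S(00|1),\,S_h\}$.*

The reason is that the candidates together use five of the six pairs. The missing pair, $(l,h)$, hurries a service when the other customer is least likely to return soon. The proof shows that this never helps.

We can now state the theorem, which is proved in Appendix B.

**Theorem 1** (Hassin and Wang 2025). *Consider the two-customer system and fix $\lambda_l$ and $\mu_l$. For every $\mu_h>\mu_l$ there are numbers*
$$0<g(\mu_h)<\frac{\lambda_l}{\mu_l}\,\mu_h<f(\mu_h)$$
*such that*

- *${*}1|1$ is optimal if $\lambda_h\le g(\mu_h)$;*
- *$00|1$ is optimal if $g(\mu_h)\le\lambda_h\le f(\mu_h)$;*
- *$0{*}|0$ is optimal if $\lambda_h\ge f(\mu_h)$.*

*When the services are equally efficient, $00|1$ is optimal and is strictly better than the other two candidates.*

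## 4 Concluding remarks

Two residuals carry the argument. The sign of $D_{lh}$ shows that three strategies suffice, and the sign of $D_{hl}$ decides among them. The proof is specific to two customers, where the trial function has only two free values. With three customers, the numerical results of Hassin and Wang already exhibit optimal strategies that are not of threshold type. Their conjecture on large populations is not addressed here.

## References

Cao, X.-R. 2007. *Stochastic Learning and Optimization: A Sensitivity-Based Approach*. Springer.

Hassin, R., J. Wang. 2025. Optimal and self-selection of service type in a queueing system where long service postpones the need for the next service. *Production and Operations Management*, doi:10.1177/10591478251367135. arXiv:2208.09348.

Howard, R. A. 1960. *Dynamic Programming and Markov Processes*. MIT Press.

Manne, A. S. 1960. Linear programming and sequential decisions. *Management Science* 6(3), 259–267.

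Puterman, M. L. 1994. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley.

## Appendix A: Proof of Lemma 2

Let $s=\max\{S_l,S(00|1),S_h\}$, so that $0<s<2$. By Lemma 1, it suffices to find $V_l,V_h$ for which all six residuals are nonpositive.

Take $V_h=s/\mu_h$, so that $D_{\emptyset h}=0$. Both $D_{\emptyset l}$ and $D_{hl}$ are affine functions of $V_l$ with positive slope. We can therefore choose $V_l$ with
$$\max\{D_{\emptyset l},\,D_{hl}\}=0 .$$

No candidate has efficiency above $s$. Lemma 1 applied to ${*}1|1$ thus gives $D_{hh}\le0$. Applied to $0{*}|0$ if $D_{\emptyset l}=0$, and to $00|1$ if $D_{hl}=0$, it gives $D_{ll}\le0$. By (2),
$$v_j\ge\frac{2-s}{2\rho_j}>0,\qquad j\in\{l,h\}. \tag{4}$$
It remains to show that $D_{lh}\le0$.

**Case 1: $D_{hl}=0$.** By (1) and (4),
$$
\frac{\lambda_hD_{lh}+\lambda_lD_{hl}}{\lambda_l+\lambda_h}
=2-s-\rho_hv_l-\rho_lv_h
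\le\frac{2-s}{2}\left(2-\frac{\rho_h}{\rho_l}-\frac{\rho_l}{\rho_h}\right)\le0. \tag{5}
$$
Hence $D_{lh}\le 0$.

**Case 2: $D_{\emptyset l}=0$.** Now $V_j=s/\mu_j$ and $v_j=s-1+s\rho_j$ for both types. Choose $k$ with $\rho_k=\min\{\rho_l,\rho_h\}$, so that $v_l\ge v_k>0$. Since $\lambda_l/\mu_h<\rho_l$,
$$
\begin{aligned}
D_{lh}&=2-s-\Bigl(\rho_l-\frac{\lambda_l}{\mu_h}\Bigr)s-\Bigl(\rho_h+\frac{\lambda_l}{\mu_h}\Bigr)v_l\\
&\le 2-s-(\rho_l+\rho_h)\min\{s,v_k\}
\;\le\;2-s-2\rho_k\min\{s,v_k\}.
\end{aligned}\tag{6}
$$
If $v_k\le s$, the last expression is $D_{kk}\le0$. If $v_k>s$, then $s\rho_k>1$, and the expression is less than $-s$. ∎

## Appendix B: Proof of Theorem 1

Fix $\mu_h>\mu_l$ and let $\lambda^*=\rho_l\mu_h$ be the value of $\lambda_h$ at which the services are equally efficient. For a given $s$, set
$$V_h=\frac{s}{\mu_h},\qquad V_l=\frac1{\lambda_l}\Bigl(1-s+\frac{2-s}{2\rho_l}\Bigr). \tag{7}$$
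Then $D_{\emptyset h}=D_{ll}=0$. By Lemma 1, $S(00|1)-s$ has the same sign as
$$D_{hl}=2-s+\lambda_h(V_l-V_h)-\frac{\lambda_l+\lambda_h}{\mu_l}\,v_h,
\qquad\text{where } v_h=s-1+\frac{s\lambda_h}{\mu_h}. \tag{8}$$

**The range $\lambda_h\le\lambda^*$.** Here $S_h\ge S_l$ by (3), so by Lemma 2 the better of ${*}1|1$ and $00|1$ is optimal. Take $s=S_h$. Then $v_h$ is as in (3), and substituting $2-s=2\rho_hv_h$ in (8) gives
$$
\frac{D_{hl}}{\lambda_h}=V_l-\frac{s-v_h}{\mu_h}-\Bigl(\frac1{\mu_l}-\frac1{\mu_h}+\frac{\rho_l}{\lambda_h}\Bigr)v_h. \tag{9}
$$
As $\lambda_h$ increases, the positive quantities $s$, $v_h$ and $s-v_h$ decrease by (3), and $V_l$ increases by (7). So (9) is continuous and strictly increasing in $\lambda_h$. It tends to $-\infty$ as $\lambda_h\downarrow0$, because $s\to2$ and $v_h\to1$.

At $\lambda_h=\lambda^*$ we have $s=S_l$, hence $V_l=s/\mu_l$, and (9) equals
$$(s-v_h)\Bigl(\frac1{\mu_l}-\frac1{\mu_h}\Bigr)>0. \tag{10}$$
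Thus (9) has a unique zero $g(\mu_h)$ in $(0,\lambda^*)$. Strategy ${*}1|1$ is optimal for $\lambda_h\le g(\mu_h)$, and $00|1$ is optimal for $g(\mu_h)\le\lambda_h\le\lambda^*$. Moreover, (10) shows that $S(00|1)>S_h=S_l$ at $\lambda^*$.

**The range $\lambda_h\ge\lambda^*$.** Here $S_l\ge S_h$, so the better of $0{*}|0$ and $00|1$ is optimal. Take $s=S_l$. Then $s$, $V_l$ and $V_h$ do not depend on $\lambda_h$, and (8) is a quadratic in $\lambda_h$ with leading coefficient $-s/(\mu_l\mu_h)<0$. It is positive at $\lambda^*$ by (10). It therefore has exactly one zero $f(\mu_h)>\lambda^*$, where its sign changes from positive to negative. Strategy $00|1$ is optimal for $\lambda^*\le\lambda_h\le f(\mu_h)$, and $0{*}|0$ is optimal for $\lambda_h\ge f(\mu_h)$. ∎

**Remark.** The argument also recovers Lemmas 1 and 2 of Hassin and Wang, which say that $10|0$, $10|1$ and $11|0$ are never optimal. Each of these strategies uses $(l,h)$, so it is enough to see that $D_{lh}<0$ in Appendix A. If $\rho_l\ne\rho_h$, the last inequalities in (5) and (6) are strict. If $\rho_l=\rho_h$, then $s>S_h$ by Theorem 1, so $D_{hh}<0$ by Lemma 1. The first inequality in (5) is then strict, and in Case 2 we may take $k=h$.
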